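# Penalized Maximum Likelihood Estimator for Noisy Blind Deconvolution of Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Running headline: Penalized MLE for blind deconvolution

**ABSTRACT.** An i.i.d. normal mixture or Bernoulli–Gaussian field on $\mathbb Z^d$ is observed through an unknown finite filter, in white Gaussian noise of unknown positive level $\sigma$. The number of mixture components is known. We show that the exact likelihood is unbounded, and that a fixed polynomial penalty on small noise levels and large parameters gives a strongly consistent estimator, up to the symmetries of the model. For centered components, the critical power of $\sigma$ in the penalty is the number of filter taps minus one. We prove local asymptotic normality in every dimension and at every noise level. When the bounding box of the filter is known, the penalized estimator is asymptotically normal and efficient. The filter need not be invertible or of minimum phase. It must have at least two nonzero taps and, if the component means are estimated, a nonzero sum.

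Key words: Bernoulli–Gaussian model, blind deconvolution, likelihood degeneracy, local asymptotic normality, penalized maximum likelihood.

## 1 Introduction

In signal and image processing, a normal mixture often describes a quantity that is seen only after blurring and addition of noise. Sparse spike trains are modeled as Bernoulli–Gaussian sequences (Kormylo and Mendel, 1982; Champagnat *et al.*, 1996), and image gradients as mixtures of centered normal laws (Fergus *et al.*, 2006). When the blur is unknown, a standard method is to integrate out the input and maximize the resulting likelihood. Algorithms are given by Moulines *et al.* (1997), Cappé *et al.* (1999) and Levin *et al.* (2011). Levin *et al.* (2009) explain why this works for images where joint maximization over filter and input fails. The present paper supplies the asymptotic theory of the method.

Let $K\subset\mathbb Z^d$ be a box with $|K|\ge2$ points, let $\Lambda_n=\{1,\dots,n\}^d$, and put $N=n^d$. We observe

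$$X_i=U_i+\sigma\varepsilon_i,\qquad U_i=(w*S)_i=\sum_{j\in K}w_jS_{i-j},\qquad i\in\Lambda_n. \tag{1}$$

The $\varepsilon_i$ are i.i.d. standard normal. The $S_i$ are independent of them and i.i.d. with law

$$Q=\pi_0\delta_0+\sum_{k=1}^p\pi_k\,\mathcal N(\mu_k,\sigma_k^2). \tag{2}$$

Two choices are fixed in advance. The atom is either present or absent ($\pi_0\equiv0$). The model is either *centered* ($\mu_k\equiv0$) or has *free means*. The number $p'$ of components, atom included, is at least two. The parameter set is

$$\Gamma=\Big\{\gamma=\big(w,\sigma,(\pi_k),(\mu_k),(\sigma_k)\big):\ \sum_jw_j^2=1,\ \sigma>0,\ \sigma_k>0,\ \pi_k\ge0,\ \sum_k\pi_k=1\Big\}.$$

Let $W$ be the matrix of convolution by $w$, from $\Lambda_n-K$ to $\Lambda_n$. For a configuration $z$ of component labels on $\Lambda_n-K$, put $\mu_z=(\mu_{z_j})_j$ and $A_z=\operatorname{diag}(\sigma_{z_j})$, the atom having mean and variance zero. The likelihood is a mixture of normal densities on $\mathbb R^N$:

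$$h_n(\gamma)=\sum_z\Big(\prod_j\pi_{z_j}\Big)\,\mathcal N\big(X_{\Lambda_n};\,W\mu_z,\ \sigma^2\mathrm{Id}+WA_z^2W^t\big). \tag{3}$$

For directly observed mixtures, Ciuperca, Ridolfi and Idier (2003) treat the unboundedness of the likelihood with a fixed penalty on the variances, and study the consistency and efficiency of the resulting estimator. They name Bernoulli–Gaussian deconvolution among the motivating applications. Chen *et al.* (2008), Tanaka (2009) and Chen and Tan (2009) allow weaker penalties or multivariate data. All these results concern independent observations.

Lii and Rosenblatt (1992) study an approximate likelihood for non-Gaussian moving averages, with $d=1$, no noise, a smooth input density and no zero of the filter on the unit circle. Gassiat and Gautherat (1999) obtain parametric rates in the presence of noise for finitely valued inputs, by a moment method.

For $d=1$, (1) is a hidden Markov model. Douc *et al.* (2011) prove consistency for very general models of this kind over compact parameter sets. The normality theorems of Bickel *et al.* (1998) and Douc *et al.* (2004) require a finite state space or uniformly minorized transitions, and the hidden chain of (1) has neither. Their proofs rest on forgetting by the conditional law of the hidden process.

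For $d\ge2$, Comets and Gidas (1992) prove consistency for partially observed Gibbs fields with compact state space. Forgetting can then fail: Rebeschini and van Handel (2015) show that an i.i.d. field may undergo a phase transition when conditioned on noisy local observations.

To our knowledge, efficiency of the maximizer of (3), penalized or not, has not been established in any dimension. Under the assumptions of Section 2, we determine how (3) degenerates, and we prove consistency of the penalized estimator over the whole of $\Gamma$. We then prove local asymptotic normality, and efficiency when $K$ is the bounding box of the true filter. No decay of conditional correlations is used. Finally, we show that moment matching of growing order approaches the same information bound.

## 2 Penalized Likelihood

Put

$$R(\gamma)=1+\sigma+\sum_{k=1}^p(\sigma_k+|\mu_k|),\qquad D=\begin{cases}|K|-1&\text{in the centered model,}\\ |K|-1+p&\text{with free means.}\end{cases}$$

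The penalized likelihood is $f_n(\gamma)=h_n(\gamma)g(\gamma)$, where $g$ does not depend on $n$ and satisfies:

1) $g$ is positive, continuous, and invariant under permutations of the normal components and under the sign change $(w,\mu)\mapsto(-w,-\mu)$;

2) $g(\gamma)\le C\sigma^aR(\gamma)^{-b}$ for some $b>a>D$.

We write $\bar\gamma_n$ for any measurable maximizer of $f_n$ over $\Gamma$. The true parameter $\gamma_0\in\Gamma$ is assumed throughout to satisfy:

(a) its $p'$ weights are positive and its pairs $(\mu_k,\sigma_k)$ are distinct;

(b) its filter has at least two nonzero taps;

(c) if the means are free, $\sum_jw_j\ne0$.

Without the atom, (b) and (c) are necessary for identifiability. Let $C_0$ be the finite set of parameters obtained from $\gamma_0$ by permutations, the sign change, and translations of the filter that keep its support in $K$. All of them give the same law to $X$. Near $\gamma_0$, the set $\Gamma$ is a smooth manifold of some dimension $q$, and we use any smooth chart.

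The symbols $\mathrm P$, $\mathrm E$ and $\|\cdot\|_r$ refer to $\gamma_0$ unless another parameter is shown. Positive constants $c,C$ may change from line to line.

A function $\phi$ of the fields is *local* if it depends on finitely many sites. Its translates $\phi_i$ split into finitely many classes of independent variables. Hence, under any parameter, for finite $A\subset\mathbb Z^d$ and $r\ge2$,

$$\Big\|\sum_{i\in A}(\phi_i-\mathrm E\phi)\Big\|_r\le C|A|^{1/2}\|\phi\|_r, \tag{4}$$

where $C$ depends only on $r$, $K$ and the sites involved. For bounded $\phi$, Hoeffding's inequality applies to each class. We put

$$T_n(\phi)=N^{-1/2}\sum_{i\in\Lambda_n}(\phi_i-\mathrm E\phi),\qquad [\phi]^2=\sum_i\operatorname{Cov}(\phi_0,\phi_i)=\lim_n\mathrm E\,T_n(\phi)^2 .$$

When $\phi$ has all moments, $T_n(\phi)$ converges in law to $\mathcal N(0,[\phi]^2)$ (Bolthausen, 1982). For a local function $\chi$ of $X$ alone, $\bar\chi_n$ is the average of those translates that are determined by $X_{\Lambda_n}$.

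## 3 Preliminary Results

We begin with identifiability. Let $\kappa_r$ be the cumulants of $Q$. Finite mixtures of possibly degenerate normal laws are determined by their moments, and their representation is unique. By (a), the true input therefore has $\kappa_r\neq0$ for some $r\ge3$.

Let $j_-$ and $j_+$ be the lexicographically smallest and largest points of the support of $w$, and put $e=j_+-j_-$. For $r\ge3$,

$$c_r(i,i'):=\operatorname{cum}(X_0,\dots,X_0,X_i,X_{i'})=\kappa_r\sum_jw_j^{r-2}w_{j+i}w_{j+i'}.$$

This vanishes for $i>e$. As in Giannakis (1987),

$$c_r(e,i')=\kappa_rw_{j_-}^{r-2}w_{j_+}w_{j_-+i'},\qquad\text{and}\qquad \operatorname{Cov}(X_0,X_e)=\kappa_2w_{j_-}w_{j_+}\quad\text{if }e\ne0. \tag{5}$$

**Lemma 3.1** *For every $\delta>0$ there are $c>0$ and a bounded, vector-valued local function $\chi$ of $X$ such that $|\mathrm E_\gamma\chi-\mathrm E\chi|\ge c$ whenever $\operatorname{dist}(\gamma,C_0)\ge\delta$.*

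*Proof.* Suppose not. Using a countable convergence-determining family, we find $\gamma^{(m)}$ at distance at least $\delta$ from $C_0$ whose finite-dimensional laws converge to the true ones.

The characteristic function of $X_0$ has modulus $e^{-\sigma^2t^2/2}\prod_j|\hat Q(w_jt)|$, and $\max_j|w_j|\ge|K|^{-1/2}$. So $\sigma^{(m)}$ is bounded and the functions $|\hat Q^{(m)}|^2$ are equicontinuous at zero. The laws $Q^{(m)}$ are thus tight after subtraction of medians $t_m$, which we take to be zero in the centered model.

Along a subsequence, $w^{(m)}\to w$, $\sigma^{(m)}\to\sigma\ge0$, the weights converge, and $t_m\sum_jw_j^{(m)}$ converges. By tightness, we may also assume that the recentered components with positive limiting weight converge. The recentered input law then tends to a finite mixture $Q$ of possibly degenerate normal laws. Up to an additive constant, $(w,\sigma,Q)$ generates the true law of $X$.

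Take $r\ge3$ for which the true $\kappa_r$ is nonzero. Then $e$ is the largest $i$ with $c_r(i,\cdot)\not\equiv0$, and (5) shows that $w$ is a translate of the true filter up to sign. We remove the sign by the sign change. By (5) and (b), all cumulants of $Q$ of order at least two are the true ones. The variance of $X_0$ then identifies $\sigma$. With free means, (c) shows that $t_m$ converges, and the mean of $X_0$ identifies the location. In both models, $Q^{(m)}$ thus converges to the true input law.

Each of the $p$ distinct nondegenerate true components is then the limit of a normal component of $Q^{(m)}$, hence of exactly one. The weights converge accordingly. So $\operatorname{dist}(\gamma^{(m)},C_0)\to0$, a contradiction. ◊

The next lemma is a differential version of the polyspectral argument of Lii and Rosenblatt (1982).

**Lemma 3.2** *There is a finite vector $\chi$ of monomials in $X$ such that $\gamma\mapsto\mathrm E_\gamma\chi$ has an injective derivative at $\gamma_0$.*

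*Proof.* Suppose that all moments have zero derivative along a tangent vector, and denote derivatives by dots. Since $q<\infty$, it suffices to show that this vector is zero.

Take $r\ge3$ with $\kappa_r\ne0$. The Fourier transform of the $r$th cumulants of $X$ is $\kappa_r\hat w(\omega_1)\cdots\hat w(\omega_r)$ on $\omega_1+\dots+\omega_r=0$. Put $\psi=\hat{\dot w}/\hat w$. On the dense open subset where no factor vanishes,

$$\dot\kappa_r/\kappa_r+\psi(\omega_1)+\dots+\psi(\omega_r)=0.$$

Moving $\omega_1$ and $\omega_2$ in opposite directions gives $\nabla\psi(\omega_1)=\nabla\psi(\omega_2)$. As $r\ge3$, these two variables can vary independently, so $\psi$ is affine on an open set. By analyticity, $\hat{\dot w}$ is an affine function times $\hat w$ on all of $\mathbb R^d$. Periodicity forces that function to be constant. Since $\dot w\perp w$, we get $\dot w=0$.

Now (5) gives $\dot\kappa_r=0$ for every $r\ge2$, and then $\dot\sigma=0$. Also $\dot\kappa_1=0$, by centering or by (c). The Laplace transform of $Q$ therefore has zero derivative:

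$$\dot\pi_0+\sum_{k=1}^p(\dot\pi_k+\pi_k\dot\mu_kt+\pi_k\sigma_k\dot\sigma_kt^2)\,e^{\mu_kt+\sigma_k^2t^2/2}=0 .$$

Comparing growth rates as $t\to+\infty$ and using (a), we find that all coefficients vanish. ◊

We next construct upper brackets for (3), to be used in the manner of Wong and Shen (1995).

**Lemma 3.3** *For large $n$ there are a countable partition $(\Gamma_\alpha)$ of $\Gamma$ and points $\gamma_\alpha\in\Gamma$ such that, for all data and all $\gamma\in\Gamma_\alpha$,*

$$h_n(\gamma)\le Ch_n(\gamma_\alpha),\qquad|\gamma-\gamma_\alpha|\le CR(\gamma_\alpha)/N.$$

*Moreover, $\sum_\alpha\sup_{\Gamma_\alpha}g\le CN^C$.*

*Proof.* Consider the shells $\{s\le\sigma<2s,\ r\le R<2r\}$, where $r\ge1$ and $s\le r$ are powers of two. Put $\epsilon=N^{-2}$. Divide each shell into sets in which any two points satisfy

$$|w-w'|\le\epsilon s/r,\qquad|\sigma-\sigma'|\le\epsilon s,\qquad|\mu_k-\mu_k'|\le\epsilon s,$$

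$$|\sigma_k-\sigma_k'|\le\epsilon(s+\sigma_k'),\qquad|\pi_k-\pi_k'|\le\epsilon.$$

The filter lies on a sphere of dimension $|K|-1$, and a geometric grid can be used for $s+\sigma_k$. So $CN^C(r/s)^D(1+\log(r/s))^p$ sets suffice. On the shell, $g\le C(s/r)^ar^{a-b}$. The last assertion follows by summation, since $b>a>D$.

Fix $\gamma'$ in one of these sets, and let $\gamma$ be any point of the same set. For given $z$, let $(m,\Sigma)$ and $(m',\Sigma')$ be the corresponding means and covariances in (3). Write $|v|_\Sigma=(v^t\Sigma v)^{1/2}$. Then

$$\big||v|_\Sigma-|v|_{\Sigma'}\big|\le|\sigma-\sigma'||v|+|A_z(W-W')^tv|+|(A_z-A_z')W'^tv|\le C\epsilon|v|_{\Sigma'},$$

and $|m-m'|\le C\epsilon s\sqrt N$. For large $n$, uniformly over the shells, $(1-1/N)\Sigma'\le\Sigma\le(1+1/N)\Sigma'$.

Put $\Sigma''=(1+2/N)\Sigma'$, so that $\Sigma''-\Sigma\ge(s^2/N)\mathrm{Id}$. Then

$$\sup_x\frac{\mathcal N(x;m,\Sigma)}{\mathcal N(x;m',\Sigma'')}=\Big(\frac{\det\Sigma''}{\det\Sigma}\Big)^{1/2}\exp\Big\{\tfrac12(m-m')^t(\Sigma''-\Sigma)^{-1}(m-m')\Big\}\le C.$$

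Obtain $\gamma_\alpha$ from $\gamma'$ by multiplying all variances by $1+2/N$ and replacing each weight by $(\pi_k'+\epsilon)/(1+p'\epsilon)$. The change of weights costs at most $(1+p'\epsilon)^{|\Lambda_n-K|}\le C$ in each term of (3). Both remaining inequalities follow. ◊

The remaining lemmas concern conditional laws given the data, under $\gamma_0$.

Fix an integer $\nu$, and call *cells* the translates $J$ of $\Lambda_\nu$ by $\nu\mathbb Z^d$. For $\ell\ge1$, let $\ell'$ be the smallest multiple of $\nu$ exceeding $\ell+\operatorname{diam}K$. Call *blocks* the translates $B$ of $\Lambda_\ell$ by $\ell'\mathbb Z^d$. The pairs $(U_B,X_B)$ are i.i.d.

Let $\zeta(U_J,X_J)$ be centered, square integrable and vector-valued. Define

$$\zeta_A=\sum_{J\subset A}\zeta(U_J,X_J),\qquad\rho_A=\zeta_A-\mathrm E[\zeta_A\mid X_A],$$

$$Y_n=N^{-1/2}\rho_{\Lambda_n},\qquad V_n=\mathrm E\,Y_nY_n^t,\qquad Y_{n,\ell}=N^{-1/2}\sum_{B\subset\Lambda_n}\rho_B .$$

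The following lemma says that prediction block by block is nearly optimal. Its mechanism is akin to superadditivity of Fisher information (Carlen, 1991).

**Lemma 3.4** *The matrices $V_n$ converge to a limit $V$, and $\lim_\ell\limsup_n\|Y_n-Y_{n,\ell}\|_2=0$.*

*Proof.* By polarization we may take $\zeta$ scalar. By (4), $V_n$ is bounded. Put

$$\tilde Y=N^{-1/2}\Big(\zeta_{\Lambda_n}-\sum_{B\subset\Lambda_n}\mathrm E[\zeta_B\mid X_B]\Big).$$

At most $CN(1/\ell+\ell/n)$ cells of $\Lambda_n$ lie in none of these blocks. So (4) gives $\limsup_n\|\tilde Y-Y_{n,\ell}\|_2\le C\ell^{-1/2}$. Independence of the blocks gives $\|Y_{n,\ell}\|_2^2\le V_\ell$. The difference $\tilde Y-Y_n$ is a function of $X_{\Lambda_n}$, and hence is orthogonal to $Y_n$. Therefore

$$\limsup_n\big(V_n+\|\tilde Y-Y_n\|_2^2\big)\le V_\ell+C\ell^{-1/2}.$$

It follows that $\limsup V_n\le\liminf V_\ell$, so $V_n$ converges. The same inequality then gives the second assertion. ◊

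Call a square integrable real sequence $T_n$ *conditionally normal* if there is $v\ge0$ with two properties:

- the residual $T_n-\mathrm E[T_n\mid X_{\Lambda_n}]$ has variance tending to $v$;
- its conditional law given $X_{\Lambda_n}$ tends in probability to $\mathcal N(0,v)$, in the bounded Lipschitz metric.

Adding a square integrable function of $X_{\Lambda_n}$ does not affect this property. It is also closed under approximation: it holds for $T_n$ if $\limsup_n\|T_n-T_n'\|_2$ can be made arbitrarily small with $T_n'$ conditionally normal. Indeed, taking residuals is a contraction in $L^2$, and the $L^2$ distance between two residuals bounds the expected distance between their conditional laws.

**Lemma 3.5** *If $\phi$ is a square integrable local function of $(U,X)$, then $T_n(\phi)$ is conditionally normal.*

*Proof.* We degrade the data at about $\sqrt N$ random cells. This cannot reveal anything new about $U$, and that fact will give a differential equation for the conditional Laplace transform.

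*Step 1: reduction.* Group by cells the translates of $\phi$ that fit in a single cell. By (4), the others contribute at most $C\nu^{-1/2}+o(1)$ in $L^2$. It thus suffices to treat $N^{-1/2}\sum_{J\subset\Lambda_n}t(U_J,X_J)$ for fixed $\nu$ and centered $t\in L^2$.

Let $\varphi$ be the density of $\sigma\varepsilon_J$. For $y\in\mathbb R^{\nu^d}$ and a bounded, compactly supported function $\beta\ge0$, consider

$$\beta(x)\frac{\varphi(x-y-u)}{\varphi(x-u)}-\beta(x+y). \tag{6}$$

As a function of $(u,x)=(U_J,X_J)$, this is bounded below and has conditional mean zero given $U$. It has all moments, because $U_J$ has a finite Laplace transform.

The first terms in (6) include all products $\tilde\beta(x)e^{-y\cdot u/\sigma^2}$ with $\tilde\beta\ge0$ bounded and compactly supported. By uniqueness of Laplace transforms, these span a dense subspace of $L^2$. The second term depends on $x$ alone. By (4) and closure under approximation, it is enough to prove the following claim: if $\zeta=(\zeta_1,\dots,\zeta_L)$ has entries of the form (6), with parameters $(y_l,\beta_l)$, then the conditional law $\lambda_n$ of $Y_n$ given $X_{\Lambda_n}$ tends in probability to $\mathcal N(0,V)$.

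*Step 2: degradation.* Fix $\tau\in[0,\infty)^L$ and take $n$ large. Independently for each cell $J\subset\Lambda_n$, replace $X_J$ by $X_J+y_l$ with probability $\tau_l\beta_l(X_J+y_l)/\sqrt N$, for $l=1,\dots,L$. Otherwise leave it unchanged. Call the result $X'$.

By (6), the law of $(U,X')$ has density

$$L_n=\prod_{J\subset\Lambda_n}\big(1+N^{-1/2}\tau\cdot\zeta(U_J,X_J)\big)$$

with respect to that of $(U,X)$. For every integer $r\ge1$, $\mathrm E(1+N^{-1/2}\tau\cdot\zeta)^r=1+O(1/N)$. Hölder's inequality over the finitely many classes of independent cells shows that $L_n$ is bounded in every $L^r$.

Put $G_n=N^{-1/2}\zeta_{\Lambda_n}$ and $\Omega=\nu^{-d}\mathrm E\zeta\zeta^t$. Different cells are uncorrelated, being conditionally independent and centered given $U$. The central limit theorem and Taylor's formula give

$$G_n\xrightarrow{\mathcal L}\mathcal N(0,\Omega),\qquad\log L_n=\tau\cdot G_n-\tfrac12\tau^t\Omega\tau+o_{\mathrm P}(1). \tag{7}$$

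*Step 3: an identity.* We show that, for any functions $F_n$ of the data with $|F_n|\le1$,

$$\mathrm E\big[F_n(X)(Y_n-V\tau)L_n\big]\to0. \tag{8}$$

Fix $\ell$, and let $\rho_B'$ and $Y_{n,\ell}'$ be the functions $\rho_B$ and $Y_{n,\ell}$ evaluated at $(U,X')$. The differences $\rho_B'-\rho_B$ are i.i.d. and bounded in $L^4$. They vanish except with probability $O(N^{-1/2})$, so their variance tends to zero. Expanding the density on $B$ gives

$$\mathrm E(\rho_B'-\rho_B)=N^{-1/2}\mathrm E[\rho_B\zeta_B^t]\tau+O(1/N)=N^{-1/2}\ell^dV_\ell\tau+O(1/N).$$

Hence $Y_{n,\ell}'-Y_{n,\ell}\to\theta_\ell:=(\ell/\ell')^dV_\ell\tau$ in $L^2$.

Since $X'$ is produced from the data by independent randomization, $\mathrm E[F_n(X')Y_n]=0$. Consequently

$$\mathrm E[F_n(X)(Y_{n,\ell}-\theta_\ell)L_n]=\mathrm E[F_n(X')(Y_{n,\ell}'-\theta_\ell)]=\mathrm E[F_n(X')(Y_{n,\ell}-Y_n)]+o(1).$$

Let $n\to\infty$ and then $\ell\to\infty$. Lemma 3.4 and the $L^2$ bound on $L_n$ yield (8).

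*Step 4: identification of the limit.* Put $M_n=G_n-Y_n$. By the second moment bounds, $(M_n,\lambda_n,Y_n)$ is tight. Let $(M,\lambda,Y)$ be a subsequential limit in law. For bounded continuous $F$ and $\psi$,

$$\mathrm E[F(M_n,\lambda_n)\psi(Y_n)]=\mathrm E\Big[F(M_n,\lambda_n)\int\psi\,d\lambda_n\Big].$$

This passes to the limit, so $\lambda$ is the conditional law of $Y$ given $(M,\lambda)$. Since $M+Y$ is normal, the Laplace transform $\Phi$ of $\lambda$ is almost surely finite everywhere.

Apply (8) with $F_n=F(M_n,\lambda_n)$. The integrand is bounded in $L^{4/3}$, so (7) gives

$$\mathrm E\big[F(M,\lambda)(Y-V\tau)e^{\tau\cdot(M+Y)}\big]=0.$$

Thus, almost surely, $\nabla\Phi(\tau)=\Phi(\tau)V\tau$ for all rational $\tau\in[0,\infty)^L$. By continuity and $\Phi(0)=1$, we get $\Phi(\tau)=\exp(\tau^tV\tau/2)$ on this orthant. By analyticity the identity holds everywhere. Every subsequential limit of $\lambda_n$ is therefore the constant $\mathcal N(0,V)$. ◊

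The complete-data score involves $S$, which is in general not a local function of $U$. If $\hat w$ has zeros, there is not even a bounded inverse filter. The next lemma deals with this.

**Lemma 3.6** *Let $\psi\in L^2(Q)$, with $\psi$ even in the centered model. Let $\dot w$ be a finite filter and $\dot\sigma\in\mathbb R$. Put*

$$\phi=\psi(S_0)+\sigma^{-1}\big\{\dot\sigma(\varepsilon_0^2-1)+\varepsilon_0(\dot w*S)_0\big\}. \tag{9}$$

*Then $T_n(\phi)$ is conditionally normal.*

*Proof.* Polynomials are dense in $L^2(Q)$, and $[\psi(S_0)]^2=\operatorname{Var}\psi(S_0)$. So we may take $\psi$ to be a polynomial, even in the centered model.

We use the iteration of Landweber (1951). Define finite filters $k^{(m)}$ by

$$\hat k^{(m)}=1-(1-|\hat w|^2/|K|)^m.$$

This trigonometric polynomial is divisible by $\hat w$, so $S^{(m)}=k^{(m)}*S$ is a local function of $U$. It takes values in $[0,1]$ and tends to one wherever $\hat w\ne0$, hence almost everywhere. Write $\mathbf e$ for the unit impulse. Then:

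- $k^{(m)}\to\mathbf e$ in $\ell^2$;
- its pointwise powers of order at least two tend to $\mathbf e$ in $\ell^1$;
- with free means, (c) gives $\sum_jk_j^{(m)}\to1$.

Let $\phi^{(m)}$ be (9) with $S^{(m)}$ in place of $S$. As $\varepsilon=(X-U)/\sigma$, Lemma 3.5 applies to $\phi^{(m)}$. It remains to prove $[\phi^{(m)}-\phi]\to0$.

For the last term of (9), different translates are uncorrelated. The squared seminorm of the error is $\sigma^{-2}\mathrm E\big(\dot w*(S^{(m)}-S)\big)_0^2$. This tends to zero, since both the mean and the variance do.

For the first term, it suffices to show that

$$\sum_i\operatorname{Cov}\big(\psi((k*S)_0),\psi((k'*S)_i)\big)\to\operatorname{Var}\psi(S_0) \tag{10}$$

when each of $k,k'$ is either $k^{(m)}$ or $\mathbf e$. Expand the covariance of two monomials in cumulants. The result is a finite sum over those partitions of the factors that have at least one mixed part. An unmixed part of size $r$ contributes $\kappa_r\sum_jk_j^r$, or the same with $k'$. A mixed part with $r$ and $s$ factors from the two monomials contributes $\kappa_{r+s}H_{rs}(i)$, where

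$$H_{rs}(i)=\sum_jk_j^r\,(k_{j+i}')^s .$$

Each $H_{rs}$ tends to $\mathbf e$ in $\ell^2$. For $r=s=1$ this follows from bounded convergence of its Fourier transform, and otherwise from Young's inequality. A product of two or more such functions therefore tends to $\mathbf e$ in $\ell^1$. If there is only one mixed part, its sum over $i$ is $(\sum_jk_j^r)(\sum_j(k_j')^s)$.

With free means, all these power sums tend to one. In the centered model, odd cumulants vanish and both monomials have even degree. Unmixed parts then have even size, and a sole mixed part has $r$ and $s$ even. So only even power sums occur, and they tend to one. In both cases each term converges to its value at $k=k'=\mathbf e$, which proves (10). ◊

## 4 Main results

In a directly observed mixture, degeneracy arises when a mean coincides with an observation. Here it arises when the filter coincides with a patch of the data.

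**Theorem 4.1** *Suppose that $\Lambda_n$ contains a translate of $K$. Almost surely there is a path in $\Gamma$, with $\sigma\to0$ and $R(\gamma)$ bounded, along which*

$$h_n(\gamma)\ge c\,\sigma^{-(|K|-1)}$$

*for some $c>0$ depending on the data. In particular, $f_n$ is unbounded for $g=\sigma^aR^{-b}$ whenever $a<|K|-1$.*

*Proof.* Choose $j$ with $j+K\subset\Lambda_n$, and set $w_k=X_{j+k}/|X_{j+K}|$. Almost surely all these taps are nonzero. Let $O=(j+K-K)\setminus\{j\}$, and let $E\subset\mathbb R^N$ be the space of outputs $Ws$ of inputs $s$ vanishing on $O$. On $j+K$, each such output is proportional to $w$. So $E$ has codimension at least $|K|-1$.

We claim that $X_{\Lambda_n}\in E$. A single spike at $j$ reproduces the data on $j+K$. Inputs supported outside $j+K-K$ give outputs vanishing on $j+K$, and it suffices to show that they give all such vectors.

Otherwise, some nonzero $y$ supported in $\Lambda_n\setminus(j+K)$ is orthogonal to these outputs. The sequence $m\mapsto\sum_iy_iw_{i-m}$ is then supported in $j+K-K$. In a product of nonzero Laurent polynomials, the extreme degrees in each variable add. Since $K$ is a box, this forces $y$ to be supported in $j+K$, a contradiction.

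Now take equal weights and standard normal components. If there is no atom, modify the first component by setting $\sigma_1=\sigma$. Keep the single term of (3) that assigns the atom, or this narrow component, to $O$, and a standard component elsewhere. Its mean is zero and its covariance is $\Sigma_0+\sigma^2\Sigma_1$, where $\Sigma_0$ has range $E$ and $\Sigma_1\ge\mathrm{Id}$ is fixed. The determinant is $O(\sigma^{2(|K|-1)})$. The quadratic form in the exponent stays bounded, because $X_{\Lambda_n}\in E$. ◊

When the atom is present, only $\sigma$ moves along this path. A penalty on the input variances alone therefore cannot remove the degeneracy.

**Theorem 4.2** *Assume 1), 2) and (a)–(c). For every $\delta>0$ there are $c,C>0$ such that*

$$\mathrm P\Big(\sup_{\operatorname{dist}(\gamma,C_0)\ge\delta}f_n(\gamma)\ge e^{-cN}f_n(\gamma_0)\Big)\le Ce^{-cN}.$$

*Proof.* Take $\chi$ and the separation constant $c_1$ from Lemma 3.1 for $\delta/2$. Let $A=\{|\bar\chi_n-\mathrm E\chi|\le c_1/2\}$. By Hoeffding's inequality, $\mathrm P(A^c)\le Ce^{-c_2N}$. Likewise, $\mathrm P_\gamma(A)\le Ce^{-c_2N}$ uniformly over $\operatorname{dist}(\gamma,C_0)\ge\delta/2$.

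Suppose that a set $\Gamma_\alpha$ of Lemma 3.3 contains a point at distance at least $\delta$ from $C_0$. For large $n$, $\gamma_\alpha$ is then at distance at least $\delta/2$. Otherwise $R(\gamma_\alpha)$ would be bounded, and the two points would be within $C/N$ of each other. Summing over these $\alpha$,

$$\mathrm E\Big[1_A\sup_{\operatorname{dist}(\gamma,C_0)\ge\delta}\frac{f_n(\gamma)}{h_n(\gamma_0)}\Big]\le C\sum_\alpha\big(\sup_{\Gamma_\alpha}g\big)\mathrm P_{\gamma_\alpha}(A)\le CN^Ce^{-c_2N}.$$

Markov's inequality gives the result with $c=c_2/3$. ◊

Small closed neighborhoods of $C_0$ are compact, and $f_n$ is continuous. The Borel–Cantelli lemma and Theorem 4.1 now give the following.

**Corollary 4.1** *Under the same assumptions, almost surely $\bar\gamma_n$ exists for large $n$ and $\operatorname{dist}(\bar\gamma_n,C_0)\to0$. In the centered model with $g=\sigma^aR^{-b}$ and $b>a$, this conclusion holds if $a>|K|-1$, while no maximizer exists for large $n$ if $a<|K|-1$.*

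We turn to the local theory. In a chart at $\gamma_0$, put

$$\gamma_u=\gamma_0+u/\sqrt N,\qquad Z_n(u)=\frac{h_n(\gamma_u)}{h_n(\gamma_0)},\qquad\Delta_n=N^{-1/2}\nabla\log h_n(\gamma_0),\qquad I_n=\mathrm E\,\Delta_n\Delta_n^t.$$

**Theorem 4.3** *Assume (a)–(c). Then $I_n$ converges to a positive definite matrix $I$, and $\Delta_n$ converges in law to $\mathcal N(0,I)$. For every $r>0$,*

$$\sup_{|u|\le r}\big|\log Z_n(u)-u\cdot\Delta_n+\tfrac12u^tIu\big|\to0\quad\text{in probability}. \tag{11}$$

*Proof. Step 1: complete data.* Let $Q'$ be the density of $Q$ with respect to Lebesgue measure, plus $\delta_0$ if the atom is present. The likelihood of $(S_{\Lambda_n-K},X_{\Lambda_n})$ is

$$\prod_{j\in\Lambda_n-K}Q'(S_j)\prod_{i\in\Lambda_n}\mathcal N\big(X_i;(w*S)_i,\sigma^2\big).$$

Near $\gamma_0$, the first three derivatives of the logarithm of each factor are bounded by polynomials in its variables. The complete score is a sum of centered local terms, and the observed score is its conditional expectation. By (4) and Jensen's inequality, for every $m\ge2$,

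$$\mathrm E_\gamma|N^{-1/2}\nabla\log h_n(\gamma)|^m\le C_m \tag{12}$$

uniformly in $n$ and in $\gamma$ near $\gamma_0$.

Fix $u$. Let $T_n$ be the complete score at $\gamma_0$ in direction $u$, divided by $\sqrt N$. Up to boundary terms that vanish in $L^2$, it equals $T_n(\phi)$, with $\phi$ as in (9) and $\psi=\partial_u\log Q'$. This $\psi$ is even in the centered model. By Lemma 3.6, $T_n$ is conditionally normal, with some variance $v$. Its conditional mean is $u\cdot\Delta_n$.

Hence $u^tI_nu\to[\phi]^2-v$. As $u$ is arbitrary, $I_n$ has a limit $I$. Furthermore,

$$\mathrm Ee^{\mathrm itT_n}=e^{-vt^2/2}\,\mathrm Ee^{\mathrm it\,u\cdot\Delta_n}+o(1).$$

The central limit theorem for $T_n$ thus gives the one for $\Delta_n$.

*Step 2: pointwise expansion.* By Taylor's formula, the law of large numbers and the information identity, the complete likelihood ratio at $\gamma_u$ is

$$L_n^c=\exp\{T_n-\tfrac12[\phi]^2+o_{\mathrm P}(1)\}.$$

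Both $L_n^c$ and its limit in law have mean one, so $L_n^c$ is uniformly integrable. Also $Z_n(u)=\mathrm E[L_n^c\mid X_{\Lambda_n}]$. Put $\psi_H(t)=\min\{H,e^{t-[\phi]^2/2}\}$. Then

$$\lim_{H\to\infty}\limsup_n\mathrm E\big|Z_n(u)-\mathrm E[\psi_H(T_n)\mid X_{\Lambda_n}]\big|=0.$$

Since $\psi_H$ is bounded and Lipschitz, conditional normality gives

$$\mathrm E[\psi_H(T_n)\mid X_{\Lambda_n}]=\int\psi_H(u\cdot\Delta_n+y)\,\mathcal N(0,v)(dy)+o_{\mathrm P}(1).$$

As $\Delta_n$ is tight, letting $H\to\infty$ yields $Z_n(u)=\exp\{u\cdot\Delta_n-\frac12u^tIu\}+o_{\mathrm P}(1)$.

*Step 3: uniformity.* We follow the method of Ibragimov and Has'minskii (1981). Take $m>q$. For any event $A$ determined by the data, a change of measure, the Cauchy–Schwarz inequality and (12) give

$$\mathrm E\big[1_A\big(Z_n(u)+|\nabla Z_n^{1/m}(u)|^m\big)\big]\le C\,\mathrm P_{\gamma_u}(A)^{1/2} \tag{13}$$

for $\gamma_u$ near $\gamma_0$. Take $A$ to be the whole space. By Morrey's inequality, the Hölder norm of order $1-q/m$ of $Z_n^{1/m}$ on a fixed ball is bounded in probability. The pointwise expansion is therefore uniform on that ball. The approximating exponential is bounded away from zero in probability, so (11) follows.

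*Step 4: nonsingularity.* For a polynomial $\chi$ in $X$, differentiation under the integral gives

$$\partial_u\mathrm E_\gamma\chi\,\big|_{\gamma_0}=\mathrm E\big[\sqrt N(\bar\chi_n-\mathrm E\chi)\;u\cdot\Delta_n\big]. \tag{14}$$

Take $\chi$ from Lemma 3.2. By (4), $c|u|\le C(u^tI_nu)^{1/2}$, so $I$ is positive definite. ◊

**Theorem 4.4** *Assume 1), 2) and (a)–(c). Then $\operatorname{dist}(\bar\gamma_n,C_0)=O_{\mathrm P}(N^{-1/2})$.*

*Suppose also that $K$ is the smallest box containing the support of the true filter. Choose the sign and labeling of $\bar\gamma_n$ closest to $\gamma_0$. Then*

$$\sqrt N(\bar\gamma_n-\gamma_0)=I^{-1}\Delta_n+o_{\mathrm P}(1)\xrightarrow{\mathcal L}\mathcal N(0,I^{-1}),\qquad2\log\frac{h_n(\bar\gamma_n)}{h_n(\gamma_0)}\xrightarrow{\mathcal L}\chi^2_q.$$

*The estimator is regular and asymptotically efficient.*

*Proof.* Take $\chi$ from Lemma 3.2. Choose $\delta$ so small that (12) and

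$$|\mathrm E_\gamma\chi-\mathrm E\chi|\ge c|\gamma-\gamma_0|$$

hold for $|\gamma-\gamma_0|\le2\delta$. For $r\ge2$, let $A=\{\sqrt N|\bar\chi_n-\mathrm E\chi|\le cr/4\}$. By (4), $\mathrm P(A^c)\le C/r^2$.

If $r/2\le|u|\le2\delta\sqrt N$, then $A$ implies $\sqrt N|\bar\chi_n-\mathrm E_{\gamma_u}\chi|\ge c|u|/2$. So (4) gives $\mathrm P_{\gamma_u}(A)\le C|u|^{-2q-2}$. Apply Sobolev's inequality to $Z_n^{1/m}$ on unit balls, and then (13). For large $n$,

$$\mathrm E\Big[1_A\sup_{r\le|u|\le\delta\sqrt N}Z_n(u)\Big]\le C\int_{|u|\ge r/2}|u|^{-q-1}du\le C/r.$$

At any point of the $\delta$-ball where $f_n\ge f_n(\gamma_0)$, the ratio $Z_n$ exceeds a fixed positive constant. All such points are therefore within $O_{\mathrm P}(N^{-1/2})$ of $\gamma_0$. The same argument applies at each point of $C_0$. With Corollary 4.1, this proves the first assertion.

Under the additional assumption, no nontrivial translation of the filter stays in $K$. Then $C_0$ is the orbit of $\gamma_0$ under permutations and the sign change, which leave $f_n$ invariant. So $\bar u_n=\sqrt N(\bar\gamma_n-\gamma_0)$ is tight and maximizes

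$$\log Z_n(u)+\log\{g(\gamma_u)/g(\gamma_0)\}.$$

The second term tends to zero uniformly on bounded sets. By (11) and positive definiteness of $I$, $\bar u_n=I^{-1}\Delta_n+o_{\mathrm P}(1)$. Substitution in (11) gives the chi-square limit.

By Le Cam's third lemma, $\sqrt N(\bar\gamma_n-\gamma_u)$ has limit $\mathcal N(0,I^{-1})$ under $\gamma_u$ for every $u$, which is regularity. Under (11), the theorem of Hájek (1970) states that the limit law of any regular estimator is $\mathcal N(0,I^{-1})$ convolved with another law. The estimator is therefore efficient. ◊

The sum (3) has exponentially many terms, so it is useful to know how much is lost by matching sample moments instead. Define $I^{[m]}$ by

$$u^tI^{[m]}u=\sup_\chi\frac{\big(\partial_u\mathrm E_\gamma\chi\,|_{\gamma_0}\big)^2}{[\chi]^2},$$

where $\chi$ ranges over the polynomials of degree at most $m$ in $X_{\Lambda_m}$ with $[\chi]>0$. This is the information matrix of optimally weighted moment matching (see Porat and Friedlander, 1989). It is computable from $w$, $\sigma$ and finitely many cumulants of $Q$.

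**Corollary 4.2** *Under (a)–(c), $I^{[m]}$ increases to $I$ as $m\to\infty$.*

*Proof.* By (14), $I^{[m]}\le I$. For the converse, take the blocks of Section 3 with $\nu=1$. They are independent, so the score of the data in these blocks is the sum of the block scores. It is also a conditional expectation of the full score. After division by $\sqrt N$, its squared $L^2$ distance from $u\cdot\Delta_n$ thus tends to

$$u^tIu-(\ell/\ell')^du^tI_\ell u,$$

which is small for large $\ell$.

The same holds for each of the $\ell'^d$ translates of the grid of blocks. Their average is $T_n(\ell'^{-d}\partial_u\log h_\ell)$, up to negligible boundary terms. Polynomials are dense in $L^2(X_{\Lambda_\ell})$. Hence, by (4), for every $\epsilon>0$ some polynomial $\chi$ satisfies

$$\limsup_n\|u\cdot\Delta_n-T_n(\chi)\|_2\le\epsilon.$$

By (14), for $u\ne0$ and small $\epsilon$, this $\chi$ gives a ratio of at least $\big((u^tIu)^{1/2}-2\epsilon\big)^2$. ◊

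## 5 Remark on generalization

Lemmas 3.4 and 3.5 use neither the linearity of the filter nor the form (2). Their proofs apply unchanged to any stationary, finitely dependent signal $U$ with an everywhere finite Laplace transform, observed in white Gaussian noise. Likewise, Lemma 3.6 needs only that the input has an everywhere finite Laplace transform, and that either $\sum_jw_j\ne0$, or $Q$ is symmetric and $\psi$ is even.

## 6 Examples

**Example 1.** Take a Bernoulli–Gaussian spike train with $d=1$ and a wavelet of $L+1\ge2$ taps, whose end taps are nonzero. Then $q=L+3$, and the critical exponent is $L$. Wavelets with zero sum or with non-minimum phase are covered. One may apply the inverted gamma penalty of Ciuperca *et al.* (2003) to both the noise and the spike variance:

$$g(\gamma)=(\sigma\sigma_1)^{-2\beta}\exp\{-\alpha/\sigma^2-\alpha/\sigma_1^2\},\qquad\alpha>0.$$

If $2\beta>L$, condition 2) holds with $b=2\beta$ and any $a\in(L,2\beta)$.

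**Example 2.** Take $d=2$, a $k\times k$ kernel with $k\ge2$, and $p\ge2$ centered normal components. This is the type of model used for an image derivative by Levin *et al.* (2011). The critical exponent is $k^2-1$. Theorems 4.3 and 4.4 apply, for instance, to uniform blur, whose transfer function vanishes along entire lines.

## 7 Concluding remarks

A fixed penalty makes the exact likelihood of model (1) a source of consistent estimates, and of efficient ones when the bounding box of the filter is known. In that case, the chi-square limit also gives confidence regions that do not require the value of $I$.

The results assume a correctly specified model and a known number of components. The borderline exponent $a=|K|-1$ is not settled. With free means, the critical exponent is located only between $|K|-1$ and $|K|-1+p$. Finally, the theorems concern the global maximizer, and make no claim about the convergence of any algorithm to it.
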